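\documentclass[12pt]{article}
\usepackage[title]{appendix}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}
\usepackage[margin=1.2in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\MI}{\mathrm{I}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Dim}{\mathsf{D}}
\newcommand{\Mem}{\mathsf{S}}

\begin{document}
\title{Optimal Sketches for Multi-Hop Queries on Norm-Bounded Adjacency Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Qiu proposed storing a graph with $k$ edges as a $d\times d$ random projection, and argued from a variance estimate that $m$-hop queries call for $d\approx k^{m/(m+1)}$. We determine the cost of these queries over all linear sketches with arbitrary decoders. We consider graphs on $N\ge k$ vertices with real, possibly negative, weights satisfying $\|A\|\le1$ and $\|A\|_F^2\le k$. For fixed $m\ge3$, $q=\lceil m/2\rceil$ and $C_mk^{-1/2}\le\epsilon\le c_m$, estimating a queried entry of $A^m$ within $\epsilon$ with probability $2/3$ takes $\Theta(k^{2-1/q}\epsilon^{-2/q})$ dimensions. On this class, Qiu's scaling is therefore optimal for odd $m$ and can be improved for even $m$. For every fixed continuous $f$, an entry of $f(A)$ costs $\Theta(k^{2-1/q})$ when the fixed error $\epsilon$ lies strictly between the best uniform errors in approximating $f$ by polynomials of degrees $2q$ and $2q-2$. The same lower bounds hold in bits for all one-pass streaming algorithms, even without deletions, and are tight there up to a factor $O(\log N)$.
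\end{abstract}

\section{Introduction}
Many measures of proximity between two vertices are entries of a function of the adjacency matrix $A$. Walk counts are entries of $A^m$, Katz scores are entries of a resolvent, and diffusion kernels are entries of an exponential. A compressed representation of a changing graph should answer such queries without knowing in advance which edges will arrive or which pair will be asked about.

Qiu \cite{qiuProj} studied the representation $PAP^T$, where the columns of $P$ are random unit vectors in $\R^d$. An operation has \emph{order} $m$ in that work if it involves $A^m$. Its main scaling claim, supported by a sketch of a variance calculation, is that order $m$ requires $d=\Omega(k^{m/(m+1)})$ for a graph with $k$ edges. The calculation concerns one projection and one way of reading it. It leaves open whether each order really has its own price, or whether a better sketch or a nonlinear decoder could answer high-order queries cheaply.

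For unweighted graphs with $k$ edges an edge list answers every query, so no such law holds against all algorithms. The accuracy of random projections, however, can be guaranteed from just two norms of $A$, its spectral norm and its total squared weight. We settle the question on the class of weighted graphs defined by these norms, $\|A\|\le1$ and $\|A\|_F^2\le k$. At a small fixed error, the optimal sketch size is
\[
\Theta\big(k^{2-1/\lceil m/2\rceil}\big),\qquad\text{that is,}\qquad k,\ k,\ k^{3/2},\ k^{3/2},\ k^{5/3},\ k^{5/3},\ \dots
\]
for $m=1,2,3,\dots$. Random projections attain this size. The lower bound applies to every linear map with any decoder, and to every one-pass streaming algorithm. Its hard instances are dense graphs with weights of both signs.

We then find the cost of every continuous function of $A$ on the same class. For fixed $f$ and $\epsilon$, the exponent of $k$ is a step function of $\epsilon$, with jumps exactly at the errors of best polynomial approximation of even degree. Only the jump points themselves are left undecided. The main ingredient is a tight information lower bound for a communication game on products of random rotations.

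\section{Related Work}
The projection $PAP^T$ is a bind-and-sum embedding \cite{qiuTensor}. Dasarathy et al.\ \cite{DSBN} recover suitably sparse matrices from two-sided sketches, but our matrices have too many degrees of freedom to be recovered. First-order queries are the point queries of CountSketch \cite{CCF}. Products of sketches with independent randomness at each junction have been used for joins \cite{DGGR} and for traces of matrix powers \cite{BCKLWY}; see \cite{HNGN} for general tensor networks. Our upper bound uses this known estimator with unequal dimensions. The new part of our work is the matching lower bound.

The closest lower bounds for matrix sketches concern the spectrum. Even Schatten $p$-norms of $n\times n$ matrices, $p\ge4$, have sketching dimension $\Theta(n^{2-4/p})$ \cite{LNW,LW}. Yang \cite{Yang} recently proved nearly quadratic bounds for the non-even finite exponents. These results do not determine the cost of an entry, and the two cases of our basic hard instance have identical spectra. In graph streams, the Fourier method of \cite{GKKRW} gives bounds of the form $n^{1-1/t}$ through hidden hypermatchings and related games \cite{VY,KKP}. Our game is modeled on these, with hidden unit vectors in place of hidden vertices. To our knowledge, the cost of an entry of $A^m$ was not known for any $m\ge3$.

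Gowers and Viola \cite{GV} studied interleaved products in finite groups. Arunachalam, Girish and Lifshitz \cite{AGL} proved an $\Omega(\sqrt n)$ interactive lower bound for a product of four $n\times n$ unitary matrices. Our bound is one-way and superlinear in $n$. We take the use of spherical hypercontractivity in communication complexity from Klartag and Regev \cite{KR}, and the use of Gaussian channel capacity against real-valued sketches from Price and Woodruff \cite{PW}.

Polynomial approximation also governs matrix functions in query models \cite{MS,DEM}. Our passage from products to general $f$ follows Montanaro and Shao \cite{MS}, who place a dual polynomial in a tridiagonal clock matrix. We allow a nonzero diagonal, so that nothing is lost in the degree or in the error.

\section{Intuition Behind the Scaling}
This section is heuristic. Take a layered graph whose consecutive layers, each of size $n$, are joined by rotations $U_1,V_1,U_2,\dots,V_{q-1},U_q$. A query across all $2q-1$ hops asks for an entry of their product. Suppose that the $U_i$ arrive first and must be summarized by about $rn$ numbers.

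A natural summary records each $U_i$ on a subspace of dimension $r$. The later matrices $V_i$ put these subspaces in random relative position, so a vector keeps a fraction $r/n$ of its squared length at each $U_i$. An entry equal to $1$ then produces a signal of size $(r/n)^q$, against noise of variance $(r/n)^q/n$. The signal is visible when $r^q\gtrsim n^{q-1}$, which means $rn\gtrsim n^{2-1/q}$.

An arbitrary summary need not record a subspace. We show that it nevertheless reveals only $O(r)$ nats about the images of randomly chosen vectors. We then expand this knowledge in spherical harmonics. The terms of degree one reproduce the calculation above, and the higher degrees form a geometric series.

\section{Random Projection of Weighted Adjacency Matrices}
\subsection{Weighted Graphs and Sketches}
For integers $N\ge k$, let $\W(N,k)$ be the set of real symmetric $N\times N$ matrices with spectral norm $\|A\|\le1$ and $\|A\|_F^2\le k$. Loops and negative weights are allowed. An undirected graph with at most $k/2$ edges belongs to this class after its adjacency matrix is divided by its maximum degree.

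A \textbf{linear sketch} of dimension $D$ is a random linear map $\Phi:\R^{N\times N}\to\R^D$ together with a measurable decoder. The decoder receives $\Phi(A)$, all the randomness used, and a pair of vertices $(u,v)$. For continuous $f:[-1,1]\to\R$, let $\Dim(f,\epsilon)$ be the least $D$ for which some sketch satisfies
\begin{equation}\label{eq:accuracy}
\Pr\big(|\text{output}-f(A)_{uv}|\le\epsilon\big)\ge2/3
\qquad\text{for all }A\in\W(N,k)\text{ and all }u,v.
\end{equation}
There is no limit on precision or running time.

A \textbf{one-pass algorithm} reads the entries on and above the diagonal once each, in arbitrary order, and then receives $(u,v)$. Here the entries are integer multiples of $N^{-3}$. Let $\Mem(f,\epsilon)$ be the least number of bits of memory with which such an algorithm achieves \eqref{eq:accuracy}. Our lower bounds allow it free access to random bits.

\subsection{Graph Operations on Layered Projections}
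Let $P_0,P_1,\dots$ be independent codebooks, where $P_i$ is $d_i\times N$. Its columns may be independent uniform unit vectors, or its entries may be four-wise independent uniform signs divided by $\sqrt{d_i}$. We store the matrices
\[
\pi_i(A)=P_{i-1}AP_i^T .
\]
They are linear in $A$, so edges can be inserted or deleted and graphs can be added. We estimate $x^TA^jy$ by
\[
Y_j=(P_0x)^T\pi_1(A)\cdots\pi_j(A)(P_jy),
\]
evaluated through matrix-vector products.

\begin{theorem}[Variance of Layered Projections]\label{Thm:Variance}
If $A\in\W(N,k)$ and $|x|,|y|\le1$, then
\[
\E\,(Y_j-x^TA^jy)^2\le\frac1k\prod_{i=0}^j\Big(1+\frac{2k}{d_i}\Big).
\]
\end{theorem}

Equal dimensions $d_i=d$ give the scaling $d=O(k^{m/(m+1)})$ of \cite{qiuProj} for order $m$. We instead take $d_i=k$ for even $i$ and $d_i=r\le k$ for odd $i$, for $0\le i\le2q$. The sketch then has dimension $2qkr$, and
\begin{equation}\label{eq:alternating}
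\E\,(Y_j-x^TA^jy)^2\le3^{2q+1}k^{q-1}/r^q\qquad(0\le j\le2q).
\end{equation}

Independence of the codebooks matters for undirected graphs. Suppose that a single spherical codebook is used, that $A$ is a matching with $\|A\|_F^2=k$, and that $u$ is isolated. The estimate of $(A^2)_{uu}=0$ is then $|PAP^TPe_u|^2$, whose mean is at least $k/d$.

\section{Scaling Properties of Arbitrary Sketches}\label{Sec:Scaling}
The upper bounds in this section are proved in Appendix \ref{AP:Upper} and the lower bounds in Appendix \ref{AP:Lower}. No implied constant depends on $k$ or $N$.

\subsection{$m$-Order Scaling}
\begin{theorem}[$m$-Order Scaling]\label{Thm:Powers}
Fix $m\ge3$ and put $q=\lceil m/2\rceil$. There are $c_m,C_m>0$ such that, for all $N\ge k$ and $C_mk^{-1/2}\le\epsilon\le c_m$,
\[
\Dim(x^m,\epsilon)=\Theta_m\big(k^{2-1/q}\epsilon^{-2/q}\big).
\]
The same lower bound holds for $\Mem(x^m,\epsilon)$, and the same upper bound holds for it with an extra factor $\log N$.
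\end{theorem}

For odd $m$ we have $2-1/q=2m/(m+1)$. Thus a $d\times d$ projection that is accurate on $\W(N,k)$ must have $d=\Omega(k^{m/(m+1)})$, whatever the codes and the decoder. An even order costs no more than the odd order below it, up to a constant factor.

\subsection{The Order of a General Operation}
Write
\[
E_j(f)=\min_{\deg p\le j}\ \max_{|x|\le1}|f(x)-p(x)|.
\]

\begin{theorem}[Scaling of Matrix Functions]\label{Thm:Functions}
Fix a continuous $f:[-1,1]\to\R$, an integer $q\ge1$, and $\epsilon$ with
\[
E_{2q}(f)<\epsilon<E_{2q-2}(f).
\]
For all sufficiently large $k$ and all $N\ge k$,
\[
\Dim(f,\epsilon)=\Theta_{f,\epsilon}\big(k^{2-1/q}\big).
\]
The same lower bound holds for $\Mem(f,\epsilon)$, and the same upper bound holds for it with an extra factor $\log N$.
\end{theorem}

No storage is needed when $\epsilon\ge E_0(f)$. Since $E_j(f)$ decreases to zero, the theorem covers every other $\epsilon>0$ apart from the values $E_{2q}(f)$. In particular, $A$ and $A^2$ both cost $\Theta(k)$ at any fixed $\epsilon<1/2$.

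As an example, consider Katz scores. A classical formula of Chebyshev \cite{Achieser} gives $E_j\big(1/(a-x)\big)=(a-\sqrt{a^2-1})^j/(a^2-1)$ for $a>1$. Table \ref{tab:Katz} shows the result for $a=5/4$. The matrix being inverted has condition number at most $9$, yet the exponent approaches $2$ as the error decreases.

\begin{table}[!htb]
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
Error $\epsilon$ & $(4/9,\,16/9)$ & $(1/9,\,4/9)$ & $(1/36,\,1/9)$ & $(1/144,\,1/36)$\\
\hline
Dimension & $\Theta(k)$ & $\Theta(k^{3/2})$ & $\Theta(k^{5/3})$ & $\Theta(k^{7/4})$\\
\hline
\end{tabular}
\caption{\textbf{Optimal sketch dimension for entries of $(\frac54\Id-A)^{-1}$}, for $A\in\W(N,k)$ and fixed $\epsilon$.}
\label{tab:Katz}
\end{table}

\subsection{Queries Known in Advance}
Knowing the pair of vertices before seeing the graph saves exactly two orders.

\begin{theorem}[A Fixed Query]\label{Thm:Fixed}
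Suppose that \eqref{eq:accuracy} is required for only one pair $u\ne v$, known in advance. Then Theorem \ref{Thm:Functions} holds with its condition on $\epsilon$ replaced by $E_{2q+2}(f)<\epsilon<E_{2q}(f)$.
\end{theorem}

\subsection{Signed Graphs}
The same exponents occur when all edge weights are $\pm1$.

\begin{theorem}[Signed Walk Counts]\label{Thm:Signed}
Fix $m\ge3$, a sufficiently large constant $K$, and a sufficiently small $c=c(m)>0$. Put $q=\lceil m/2\rceil$. Consider symmetric $B\in\{0,\pm1\}^{N\times N}$ with $\|B\|\le K\sqrt N$. Estimating a queried entry of $B^m$ within $c(N/\ln N)^{m/2}$, in one pass and with probability $2/3$, requires $\Omega(N^{2-1/q})$ bits. It can be done with $O(N^{2-1/q}\log^3N)$ bits.
\end{theorem}

\section{A Hidden Matching Analogue for Rotations}\label{Sec:Game}
All of our lower bounds come from one game. Let $\Sph$ be the unit sphere of $\R^n$ with its uniform probability measure. For $|\tau|<1$, let $T_\tau(x,\cdot)$ be the Poisson kernel, which has density $(1-\tau^2)/|x'-\tau x|^n$ at $x'\in\Sph$. Let $T_{\pm1}(x,\cdot)$ be the point mass at $\pm x$. As an operator, $T_\tau$ is self-adjoint and multiplies spherical harmonics of degree $\ell$ by $\tau^\ell$.

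\subsection{The Rotation Game}
For $q\ge2$ and $0<\rho\le1$, an instance is drawn as follows.
\begin{enumerate}
\item Choose independently Haar rotations $U_1,\dots,U_q\in SO(n)$, uniform indices $u,v\in\{1,\dots,n\}$, uniform vectors $x_2,\dots,x_{q-1}\in\Sph$, and a uniform sign $b$.
\item Put $x_1=e_u$, $x_q=U_q^Te_v$, and $y_i=U_ix_i$ for $1\le i\le q-1$. Draw $x_q'$ from $T_{b\rho}(x_q,\cdot)$.
\item Choose $V_1,\dots,V_{q-1}\in SO(n)$ independently and uniformly subject to $V_iy_i=x_{i+1}$ for $i<q-1$ and $V_{q-1}y_{q-1}=x_q'$.
\end{enumerate}
Alice sees $U=(U_1,\dots,U_q)$ and sends a message $M$, which is any function of $U$ and independent randomness. Bob sees $M$, $u$, $v$ and $V=(V_1,\dots,V_{q-1})$, and must guess $b$.

The sign is encoded in the entry
\begin{equation}\label{eq:entry}
w=e_v^TU_qV_{q-1}U_{q-1}\cdots V_1U_1e_u=\langle x_q,x_q'\rangle .
\end{equation}
The functions $\langle x_q,\cdot\rangle$ and $\langle x_q,\cdot\rangle^2-1/n$ are harmonics of degrees one and two. Hence, given $b$, the entry $w$ has mean $b\rho$ and variance $(1-\rho^2)/n$. When $\rho=1$ it equals $b$.

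For $q=1$ we use only $\rho=1$. Here $U_1$ is a uniform signed permutation matrix, $u$ is uniform, and $v$ and $b$ are defined by $U_1e_u=be_v$. Again $w=e_v^TU_1e_u=b$.

\subsection{The Information Needed to Win}
We measure mutual information in nats.

\begin{theorem}[Rotation Game]\label{Thm:Game}
Let $q\ge1$, let $n$ be sufficiently large in terms of $q$, and let $n^{-1/2}\le\rho\le1$, with $\rho=1$ if $q=1$. If Bob guesses $b$ with probability at least $0.6$, then
\[
\MI(M;U)\ge\frac{10^{-7}}{q}\,n^{2-1/q}\rho^{-2/q}.
\]
\end{theorem}

The proof is in Appendix \ref{AP:Game}. Alice may compress her $q$ matrices jointly and in any nonlinear way.

\section{Discussion}
On $\W(N,k)$, the growth of a random projection with the order of an operation is forced by the information that any summary must retain. Layered projections have the optimal dimension up to constants. The order of a general operation $f(A)$ at a fixed error is its approximate degree, and each pair of consecutive orders has its own exponent.

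Our lower bounds use cancellation between positive and negative weights, and we make no such claim for nonnegative matrices. We have not determined the cost at the jump points $\epsilon=E_{2q}(f)$, or whether the factor $\log N$ in the streaming bounds is needed. The argument is also one-way, since it relies on Alice's message being formed before the $V_i$ are seen. It does not give the exponents for several passes.

\clearpage
\begin{appendices}

\section{Upper Bounds}\label{AP:Upper}
\subsection{Auxiliary Lemma for Noisy Products}
\begin{lemma}\label{Lemma:Noise}
Let $Z_1,\dots,Z_s$ be independent mean-zero square matrices with $\E(x^TZ_iy)^2\le\alpha_i|x|^2|y|^2$ for all $x,y$. Let $|x|,|y|\le1$.
\begin{enumerate}
\item If $F_1,\dots,F_{s-1}$ are fixed and $\|F_i\|_F^2\le\kappa$, then
\[
\E(x^TZ_1F_1Z_2\cdots F_{s-1}Z_sy)^2\le\kappa^{s-1}\alpha_1\cdots\alpha_s .
\]
\item If $O_1,\dots,O_s$ are fixed orthogonal $n\times n$ matrices and all $\alpha_i\le\alpha$, then $x^T(O_s+Z_s)\cdots(O_1+Z_1)y$ has mean $x^TO_s\cdots O_1y$ and variance at most $(1+n\alpha)^s/n$.
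\end{enumerate}
\end{lemma}
\begin{proof}
Summing the hypothesis over the columns of $F_i$ gives $\E|z^TZ_iF_i|^2\le\alpha_i\kappa|z|^2$ for every $z$. Part 1 follows by conditioning on one factor at a time.

For part 2, expand the product according to the set $X$ of positions that contribute a $Z_i$. Terms with different $X$ are orthogonal in $L^2$, because some $Z_i$ occurs in only one of them. By part 1 with $\kappa=n$, the term of a nonempty $X$ has second moment at most $n^{|X|-1}\alpha^{|X|}$. Now sum over $X$.
\end{proof}

A matrix with independent mean-zero entries of variance at most $\alpha$ satisfies the hypothesis with $\alpha_i=\alpha$.

\subsection{Proof of Theorem \ref{Thm:Variance}}
\begin{proof}
Put $Z_i=P_i^TP_i-\Id$. For either kind of codebook its diagonal is zero, and its entries above the diagonal are uncorrelated with mean zero and variance $1/d_i$. Therefore
\[
\E(x^TZ_iy)^2=\frac1{d_i}\sum_{a<a'}(x_ay_{a'}+x_{a'}y_a)^2\le\frac2{d_i}|x|^2|y|^2 .
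\]
Expand $Y_j=x^T(\Id+Z_0)A(\Id+Z_1)\cdots A(\Id+Z_j)y$ into orthogonal terms indexed by $X\subseteq\{0,\dots,j\}$. The empty set gives $x^TA^jy$. In any other term, consecutive $Z_i$ are separated by a positive power of $A$, whose squared Frobenius norm is at most $k$. The powers at the two ends can be absorbed into $x$ and $y$. By Lemma \ref{Lemma:Noise}, the term has second moment at most $k^{-1}\prod_{i\in X}(2k/d_i)$. Summing over $X$ proves the theorem.
\end{proof}

\subsection{The Upper Bounds of Section \ref{Sec:Scaling}}
\begin{proof}
For Theorem \ref{Thm:Powers}, take $r=\lceil(3^{2q+2}k^{q-1}\epsilon^{-2})^{1/q}\rceil$. This is at most $k$ when $\epsilon^2k\ge3^{2q+2}$. By \eqref{eq:alternating}, the mean squared error of $Y_m$ is at most $\epsilon^2/3$, and Chebyshev's inequality gives \eqref{eq:accuracy}.

For Theorem \ref{Thm:Functions}, let $p(x)=\sum_{j\le2q}a_jx^j$ attain $E_{2q}(f)$, and output $\sum_ja_jY_j$. Take $r=\lceil Ck^{1-1/q}\rceil$ with $C=C(f,\epsilon)$ large. By \eqref{eq:alternating}, the output is within $\epsilon-E_{2q}(f)$ of $p(A)_{uv}$ with probability at least $2/3$. Also $\|f(A)-p(A)\|\le E_{2q}(f)$.

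For Theorem \ref{Thm:Fixed}, use $x=Ae_u$ and $y=Ae_v$. Store in addition $A_{uv}$, $P_0x$ and all $P_jy$, which are $O(k)$ linear functions of $A$. Now $Y_j$ estimates $(A^{j+2})_{uv}$, so the preceding argument handles degree $2q+2$.

In a stream, use the sign codebooks. Each has a seed of $O(\log N)$ bits, and each sketch coordinate is a fixed multiple of an $O(\log N)$-bit integer. This gives the streaming bounds. For Theorem \ref{Thm:Signed}, apply the first construction to $A=B/(K\sqrt N)$ with $k=N$ and $\epsilon=cK^{-m}(\ln N)^{-m/2}$. Then $\epsilon^{-2/q}=O(\log^2N)$.
\end{proof}

\section{The Rotation Game}\label{AP:Game}
All integrals over spheres and rotation groups use uniform probability measures. For a law $\nu$ on a product of such spaces, $\KL(\nu)$ is its relative entropy with respect to the uniform law. Throughout, $n\ge3$.

\subsection{Auxiliary Lemmas for Spheres and Rotations}
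We use three published facts.

\textbf{Harmonics} \cite{DaiXu}. The space $L^2(\Sph)$ is the orthogonal sum of the spaces $\mathcal H_\ell$ of harmonics of degree $\ell\ge0$. Their complexifications are pairwise inequivalent irreducible representations of $SO(n)$. Their dimensions are $\Lambda_0=1$ and
\[
\Lambda_\ell=\binom{n+\ell-2}{\ell}+\binom{n+\ell-3}{\ell-1}\qquad(\ell\ge1).
\]
In particular, $\Lambda_\ell$ is nondecreasing and $\Lambda_\ell\ge(n/\ell)^\ell$ for $\ell\ge1$.

\textbf{Hypercontractivity} \cite{Beckner}. For $0<\tau\le1$, we have $\|T_\tau g\|_2\le\|g\|_{1+\tau^2}$ on $\Sph$. By Minkowski's integral inequality, the same holds on a product of spheres when $T_\tau$ is applied to every variable.

\textbf{Brascamp--Lieb inequality} \cite[Theorem 6 and Proposition 9]{BCLM}. For an orthonormal basis $\xi^1,\dots,\xi^n$ and nonnegative functions $g_j$ on $\Sph$,
\begin{equation}\label{eq:BL}
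\int_{SO(n)}\prod_{j=1}^ng_j(U\xi^j)^{1/2}\,dU\le\prod_{j=1}^n\Big(\int g_j\Big)^{1/2}.
\end{equation}

For $U\in SO(n)^q$ and a $q$-tuple $\xi$ of unit vectors, write $U\xi=(U_1\xi_1,\dots,U_q\xi_q)$.

\begin{lemma}\label{Lemma:Entropy}
Let $U$ have law $\nu$ on $SO(n)^q$, and let $\nu_\xi$ be the law of $U\xi$. Suppose that $\xi^1,\dots,\xi^n$ are $q$-tuples such that $\xi_i^1,\dots,\xi_i^n$ is an orthonormal basis for each $i$. Then $\sum_j\KL(\nu_{\xi^j})\le2\KL(\nu)$.
\end{lemma}
\begin{proof}
We may assume $\KL(\nu)<\infty$. Let $g_j$ be the density of $\nu_{\xi^j}$, and put $G(U)=\prod_jg_j(U\xi^j)^{1/2}$. Applying \eqref{eq:BL} to $U_1,\dots,U_q$ in turn gives $\int G\le1$. By the variational inequality for relative entropy,
\[
\frac12\sum_j\KL(\nu_{\xi^j})=\E_\nu\ln G\le\KL(\nu)+\ln\int G\le\KL(\nu).\qedhere
\]
\end{proof}

Next, consider functions of the $2q-2$ sphere variables
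\[
z=(y_1,x_2;\ y_2,x_3;\ \dots;\ y_{q-1},x_q).
\]
For a tuple $\ell=(\ell_1,\dots,\ell_{q-1})$ of nonnegative integers, put $|\ell|=\sum_i\ell_i$ and $\Lambda(\ell)=\prod_i\Lambda_{\ell_i}$. Let $g_\ell$ be the component of $g$ that has degree $\ell_i$ in both $y_i$ and $x_{i+1}$, for every $i$. Fix $b$, let $g'$ be the result of applying $T_{b\rho}$ to $g$ in the variable $x_q$, and define
\[
(Rg)(V)=\int g'(y_1,V_1y_1;\ \dots;\ y_{q-1},V_{q-1}y_{q-1})\,dy_1\cdots dy_{q-1}.
\]

\begin{lemma}\label{Lemma:Transfer}
If $z$ has density $h$ and $V$ is generated from $z$ as in the game, then $V$ has density $Rh$. The operator $R$ is a contraction in $L^1$, and for $g\in L^2$,
\begin{equation}\label{eq:Schur}
\Big\|Rg-\int g\Big\|_2^2=\sum_{\ell\ne0}\frac{\rho^{2\ell_{q-1}}\|g_\ell\|_2^2}{\Lambda(\ell)} .
\end{equation}
\end{lemma}
\begin{proof}
After $x_q$ is replaced by $x_q'$, the tuple has density $h'$. If the $y_i$ and $V_i$ are independent and uniform, then the tuple of pairs $(y_i,V_iy_i)$ is uniform. Given this tuple, the $V_i$ are independent and uniform subject to the corresponding constraints. Weighting this joint law by $h'$ gives the tuple density $h'$ and leaves the conditional law of $V$ unchanged. Integrating out the $y_i$ proves the first claim. Since $R$ is positive and preserves integrals, it contracts $L^1$.

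Take a real orthonormal basis of each $\mathcal H_j$. For basis elements $\phi\in\mathcal H_j$ and $\psi\in\mathcal H_{j'}$, the function $V_i\mapsto\int\phi(y)\psi(V_iy)\,dy$ vanishes if $j\ne j'$. If $j=j'$, it is a matrix coefficient of $\mathcal H_j$. By Schur orthogonality, these coefficients are mutually orthogonal and have squared norm $1/\Lambda_j$. Expanding $g$ in the product basis gives \eqref{eq:Schur}, where the factor $\rho^{2\ell_{q-1}}$ comes from $T_{b\rho}$.
\end{proof}

\subsection{Proof of Theorem \ref{Thm:Game}}
\begin{proof}
Write $\MI=\MI(M;U)$, and suppose that it is below the stated bound.

If $q=1$, give Bob the underlying permutation. The $n$ signs remain independent, so $M$ carries on average at most $\MI/n$ nats about the queried sign. By Pinsker's inequality, Bob succeeds with probability at most $1/2+\sqrt{\MI/(2n)}<0.6$.

Now let $q\ge2$, and put
\[
\gamma=10^{-4}/q,\qquad t=\lfloor\gamma\,n^{1-1/q}\rho^{-2/q}\rfloor .
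\]
Since $n$ is large and $n^{-1}\le\rho^2\le1$, we have
\begin{equation}\label{eq:parameters}
200\le t\le\gamma n,\qquad t^q\rho^2\le(\gamma n)^{q-1},\qquad \MI\le nt/400 .
\end{equation}
We show that, for either value of $b$, Bob's rotations are nearly Haar distributed and nearly independent of $(M,u,v)$.

\textbf{Step 1: the hidden vectors have small relative entropy.}
Put $U'=(U_1,\dots,U_{q-1},U_q^T)$ and $\xi=(e_u,x_2,\dots,x_{q-1},e_v)$. Let $\nu^M$ be the conditional law of $U'$ given $M$, so that $\E\,\KL(\nu^M)=\MI$. The tuple $z$ is a rearrangement of $(x_2,\dots,x_{q-1},U'\xi)$, and $\xi$ is independent of $(U,M)$. By the chain rule, the conditional law of $z$ given $(M,u,v)$ has expected relative entropy $\E\,\KL(\nu^M_\xi)$.

Choose $q$ independent random orthonormal bases. The first and last are uniformly permuted standard bases, and the others are Haar distributed. Each of the resulting tuples $\xi^1,\dots,\xi^n$ has the law of $\xi$. Averaging Lemma \ref{Lemma:Entropy} gives $\E\,\KL(\nu^M_\xi)\le2\MI/n$. Hence, almost surely, $z$ has a density $h$ given $(M,u,v)$, and
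\[
\E\int h\ln h\le2\MI/n .
\]
This density does not depend on $b$. Let $g=h\mathbf 1_{\{h\le e^t\}}$. Since $h\ln h\ge-1$ everywhere, \eqref{eq:parameters} gives
\begin{equation}\label{eq:truncation}
\E\|h-g\|_1\le\frac{2\MI/n+1}{t}\le0.01 .
\end{equation}

\textbf{Step 2: hypercontractivity in $q$ of the variables.}
Fix $j\in\{1,\dots,q-1\}$, and call the variables
\[
y_1,\dots,y_j,\ x_{j+1},\dots,x_q
\]
\emph{active}. The others are $x_2,\dots,x_j$ and $y_{j+1},\dots,y_{q-1}$. They consist of exactly one member of each pair $(x_i,U_ix_i)$ with $2\le i\le q-1$. They are therefore independent and uniform, even given $(U,M,u,v)$. It follows that, for almost every value of the inactive variables, $h$ integrates to $1$ over the active ones.

Thus $g$ integrates to at most $1$ over the active variables, and $g^{1+\tau^2}$ integrates to at most $e^{t\tau^2}$. Apply hypercontractivity in the active variables, square, and integrate over the inactive ones. The component $g_\ell$ has total degree
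\[
(\ell_1+\dots+\ell_j)+(\ell_j+\dots+\ell_{q-1})=|\ell|+\ell_j
\]
in the active variables. We obtain
\[
\tau^{2(|\ell|+\ell_j)}\|g_\ell\|_2^2\le e^{2t\tau^2}\qquad(0<\tau\le1).
\]
This holds for every $j$, so for each $\ell$ we may choose the $j$ with the smallest $\ell_j$. Write $s=|\ell|$ and $a=\min_j\ell_j\le s/(q-1)$. For $1\le s\le t$, the choice $\tau^2=s/t$ gives
\begin{equation}\label{eq:level}
\|g_\ell\|_2^2\le e^{2s}(t/s)^{s+a}.
\end{equation}

\textbf{Step 3: summing over degrees.}
We have $\Lambda(\ell)\ge(n/s)^s$ and $\rho^{2\ell_{q-1}}\le\rho^{2a}$. By \eqref{eq:level}, a term of \eqref{eq:Schur} with $1\le s\le t$ is at most
\[
\Big(\frac{e^2t}{n}\Big)^s(\rho^2t)^a
\le\Big(\frac{e^2}{n}\max\big\{t,\ (t^q\rho^2)^{1/(q-1)}\big\}\Big)^s
\le(e^2\gamma)^s ,
\]
where the last step uses \eqref{eq:parameters}. There are at most $q^s$ tuples with $|\ell|=s$.

If $|\ell|>t$, decrease its coordinates until their sum is $t$. Monotonicity of the dimensions gives $\Lambda(\ell)\ge(n/t)^t$. Also $\sum_\ell\|g_\ell\|_2^2\le\|g\|_2^2\le e^t$. These tuples therefore contribute at most $(et/n)^t\le e\gamma$ in total. Altogether,
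\[
\Big\|Rg-\int g\Big\|_2^2\le\sum_{s\ge1}(e^2q\gamma)^s+e\gamma<10^{-3}.
\]

\textbf{Step 4: Bob's view.}
Given $z$ and $b$, the rotations $V$ are independent of $(M,u,v)$. By Lemma \ref{Lemma:Transfer}, their density given $(M,u,v,b)$ is $Rh$. Step 3 and \eqref{eq:truncation} give
\[
\E\|Rh-1\|_1\le2\,\E\|h-g\|_1+\sqrt{10^{-3}}<0.1 .
\]
For each $b$, the law of $(M,u,v,V)$ is thus within total variation distance $0.05$ of the law in which $V$ is replaced by independent Haar rotations. The latter does not depend on $b$. Bob's two possible views are within distance $0.1$ of each other, so he succeeds with probability at most $0.55$.
\end{proof}

\section{Lower Bounds}\label{AP:Lower}
\subsection{Auxiliary Lemmas for Layered Graphs}
Let $J$ be a symmetric tridiagonal matrix indexed by $0,\dots,m$, and let $O=(O_1,\dots,O_m)$ be a list of $n\times n$ matrices. Define the symmetric block tridiagonal matrix $J[O]$ to have diagonal blocks $J_{ii}\Id$ and blocks $J_{i,i-1}O_i$ in positions $(i,i-1)$. If the $O_i$ are orthogonal, then $J[O]=Q(J\otimes\Id)Q^T$ with $Q=\mathrm{diag}(\Id,O_1,O_2O_1,\dots)$. In that case
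\begin{equation}\label{eq:clock}
\|J[O]\|=\|J\|,\qquad f(J[O])_{(m,v),(0,u)}=f(J)_{m0}\;e_v^TO_m\cdots O_1e_u .
\end{equation}
We take $n=\lfloor k/(m+1)\rfloor$ and pad with isolated vertices. Any symmetric matrix of norm at most $1$ supported on these $(m+1)n\le k$ vertices lies in $\W(N,k)$.

The next lemma is a variant of \cite[Theorem 1.12]{MS}.

\begin{lemma}\label{Lemma:Jacobi}
If $m\ge1$ and $E_{m-1}(f)>0$, there is such a $J$ with $\|J\|\le1$ and $|f(J)_{m0}|=E_{m-1}(f)$.
\end{lemma}
\begin{proof}
Let $p$ attain $E_{m-1}(f)$. By Chebyshev's alternation theorem \cite{Achieser}, there are points $\lambda_0<\dots<\lambda_m$ in $[-1,1]$ at which $f-p$ takes the values $\pm E_{m-1}(f)$ with alternating signs. The numbers $c_i=1/\prod_{j\ne i}(\lambda_i-\lambda_j)$ also alternate in sign. By Lagrange interpolation, $\sum_ic_i\lambda_i^j=0$ for $0\le j<m$.

Let $\mu$ be the probability measure with mass proportional to $|c_i|$ at $\lambda_i$, and let $p_0=1,p_1,\dots,p_m$ be its orthonormal polynomials. Let $J$ be the matrix of multiplication by $\lambda$ in this basis. It is symmetric and tridiagonal, and its eigenvalues are the $\lambda_i$. The function $\lambda_i\mapsto(-1)^i$ has norm $1$ and is orthogonal to all polynomials of degree below $m$, so it equals $\pm p_m$. Therefore
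\[
f(J)_{m0}=\langle p_m,f\rangle_\mu=\langle p_m,f-p\rangle_\mu=\pm E_{m-1}(f).\qedhere
\]
\end{proof}

In each reduction, $U_1,\dots,U_q$ occupy fixed nonadjacent positions of $O$, and the other members of $O$ are orthogonal matrices known to Bob. For $\eta>0$, let $\widetilde O$ be obtained by replacing each $U_i$ with $\widetilde U_i=U_i+\eta\Gamma_i/\sqrt n$, where the $\Gamma_i$ have independent standard Gaussian entries. With probability $1-o(1)$, all $\|\Gamma_i\|\le3\sqrt n$ \cite{Vershynin}. The perturbed blocks join disjoint pairs of layers, so on this event
\begin{equation}\label{eq:perturb}
\|J[\widetilde O]-J[O]\|\le3\eta\max_i|J_{i,i-1}| .
\end{equation}

\begin{lemma}\label{Lemma:Simulation}
Sketches and one-pass algorithms yield the following messages.
\begin{enumerate}
\item For a linear sketch of dimension $D$, Alice has a message with $\MI(M;U)\le\frac D2\ln(1+\eta^{-2})$ from which Bob can run the decoder on any fixed multiple of $J[\widetilde O]$.
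\item Suppose that Alice can generate a fixed set of entries of a matrix and Bob can generate the rest. For a one-pass algorithm with $S$ bits, Alice has a message with $\MI(M;U)\le S$ from which Bob can obtain its answer on that matrix.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\omega$ be the randomness of the algorithm, which is independent of the instance. For part 1, $\Phi(J[\widetilde O])$ is the sum of a vector known to Bob and a linear function of $\widetilde U\in\R^{qn^2}$. Let $L$ have as its rows an orthonormal basis of the row space of that function. It depends only on $\omega$ and has at most $D$ rows. Alice sends $M=(\omega,L\widetilde U)$.

The entries of $U$ are uncorrelated with mean zero and variance $1/n$, including when $q=1$. Given $\omega$, each coordinate of $LU$ therefore has variance $1/n$, and it is observed with independent $N(0,\eta^2/n)$ noise. Differential entropy is subadditive and is maximized by the Gaussian at a given variance. Each row thus contributes at most $\frac12\ln(1+\eta^{-2})$ to $\MI(M;U)$.

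For part 2, Alice feeds her entries to the algorithm and sends $\omega$ and the memory state. Bob feeds the rest and makes the query. The state has entropy at most $S\ln2$.
\end{proof}

\subsection{Theorem \ref{Thm:Powers}: $m$-Order Scaling}
\begin{proof}
If $m=2q-1$, take $O=(U_1,V_1,\dots,V_{q-1},U_q)$. If $m=2q$, Bob draws an independent Haar rotation $H$ and replaces $V_1$ in this list by the two members $H,\ V_1H^T$. In both cases $e_v^TO_m\cdots O_1e_u$ is the entry $w$ of \eqref{eq:entry}.

Play the game with $\rho=2\cdot4^m\epsilon$. Take $c_m=4^{-m}/2$, so that $\rho\le1$. By taking $C_m$ large, we make both $n$ and $\rho^2n$ as large as we need in terms of $m$.

Let $J$ have zero diagonal and all $J_{i,i-1}=1/4$, so that $\|J\|\le1/2$. Put $\eta=1/2$ and $A=J[\widetilde O]$. By \eqref{eq:perturb}, $A\in\W(N,k)$ with probability at least $0.99$. A walk of length $m$ from layer $0$ to layer $m$ must advance at every step, so
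\[
4^m(A^m)_{(m,v),(0,u)}=e_v^T\widetilde O_m\cdots\widetilde O_1e_u .
\]
By Lemma \ref{Lemma:Noise} and the variance of $w$, this differs from $b\rho$ by an error with second moment at most $(2^m+1)/n$. The error is smaller than $\rho/2$ with probability at least $0.99$. Since $4^m\epsilon=\rho/2$, the sign of the sketch's answer equals $b$ with probability at least $2/3-0.02>0.6$. Lemma \ref{Lemma:Simulation} and Theorem \ref{Thm:Game} give
\[
\frac D2\ln5\ge\frac{10^{-7}}q\,n^{2-1/q}\rho^{-2/q},
\]
which is the required bound.

For a one-pass algorithm, let $A$ be $J[O]$ with its entries rounded to the nearest multiples of $N^{-3}$. Then $\|A-J[O]\|\le N^{-2}$. Hence $A\in\W(N,k)$, and rounding changes each entry of the $m$-th power by at most $mN^{-2}\le\epsilon/2$. With probability at least $0.99$ we have $|w-b\rho|<\rho/4$, and then an accurate answer has sign $b$. Apply part 2 of Lemma \ref{Lemma:Simulation} and Theorem \ref{Thm:Game}.
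\end{proof}

\subsection{Theorems \ref{Thm:Functions} and \ref{Thm:Fixed}: Matrix Functions}
\begin{proof}
For Theorem \ref{Thm:Functions}, take $\rho=1$, $m=2q-1$ and $O=(U_1,V_1,\dots,V_{q-1},U_q)$. Let $J$ be given by Lemma \ref{Lemma:Jacobi}, and put $A_0=J[O]$. By \eqref{eq:clock},
\[
f(A_0)_{(m,v),(0,u)}=b\,f(J)_{m0},\qquad|f(J)_{m0}|=E_{m-1}(f)>\epsilon .
\]
For symmetric $X,X'$ of norm at most $1$, we have $\|X^j-X'^j\|\le j\|X-X'\|$. Approximating $f$ uniformly by a polynomial, we find $\eta=\eta(f,\epsilon)>0$, independent of the dimension, such that
\[
\|X-X'\|\le6\eta\quad\Longrightarrow\quad\|f(X)-f(X')\|<E_{m-1}(f)-\epsilon .
\]
So an accurate answer on any $A\in\W(N,k)$ with $\|A-A_0\|\le6\eta$ reveals $b$.

For a linear sketch, use $A=J[\widetilde O]/(1+3\eta)$. By \eqref{eq:perturb}, it has both properties with probability $1-o(1)$. For a one-pass algorithm, round the entries of $(1-1/N)A_0$ to the nearest multiples of $N^{-3}$. The result has norm at most $1$ and is within $2/N$ of $A_0$. In both cases Bob succeeds with probability at least $2/3-o(1)$. Lemma \ref{Lemma:Simulation} and Theorem \ref{Thm:Game} give the bound $\Omega(k^{2-1/q})$.

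For Theorem \ref{Thm:Fixed}, take $m=2q+1$ and $O=(V_0,U_1,V_1,\dots,U_q,V_q)$. Here Bob chooses permutation matrices with $V_0e_1=e_u$ and $V_qe_v=e_1$. Then $e_1^TO_m\cdots O_1e_1=b$. Label the two prescribed vertices $(0,1)$ and $(m,1)$. The argument above applies, now with $E_{m-1}(f)=E_{2q}(f)$.
\end{proof}

\subsection{Theorem \ref{Thm:Signed}: Signed Graphs}
\begin{proof}
Take $n=\lfloor N/(m+1)\rfloor$, $\rho=1$, and the list $O$ from the proof of Theorem \ref{Thm:Powers}. Each $V_i$ is marginally Haar distributed, because the two vectors in its constraint are independent and uniform. The same is then true of each $O_i$.

Put $\theta=\sqrt{6\ln n/n}$. A coordinate of a uniform unit vector exceeds $\theta$ in absolute value with probability at most $2e^{-n\theta^2/2}=2n^{-3}$. So with probability $1-o(1)$, all entries of all the $O_i$ lie in $[-\theta,\theta]$.

The owner of $O_i$ replaces each entry $o$ by an independent sign with mean $o/\theta$, or by $1$ if $|o|>\theta$. Call the result $B_i$. Let $B$ be the signed graph that joins consecutive layers by $B_1,\dots,B_m$. Condition on an instance whose entries all lie in $[-\theta,\theta]$. The matrix $B_i-O_i/\theta$ has independent mean-zero entries bounded by $2$, so its norm is $O(\sqrt n)$ with probability $1-o(1)$ \cite{Vershynin}. Hence $\|B\|\le2\max_i\|B_i\|\le K\sqrt N$ with probability $1-o(1)$.

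The entries of $\theta B_i-O_i$ have variance at most $\theta^2$. By Lemma \ref{Lemma:Noise}, the quantity
\[
\theta^m(B^m)_{(m,v),(0,u)}=e_v^T(\theta B_m)\cdots(\theta B_1)e_u
\]
has mean $b$ and variance at most $(1+6\ln n)^m/n=o(1)$. For small $c$, the permitted error $c(N/\ln N)^{m/2}$ is at most $\theta^{-m}/2$. Bob therefore learns $b$ with probability at least $2/3-o(1)$. Part 2 of Lemma \ref{Lemma:Simulation} and Theorem \ref{Thm:Game} give the bound $\Omega(N^{2-1/q})$.
\end{proof}

\end{appendices}
\end{document}
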